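# A Global Convergence Theory for Variable-Order Trust-Region Algorithms: B-Stationarity without Constraint Qualifications for Analytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)$ subject to possibly degenerate constraints $h(x)=0$. Our trust-region algorithm begins as an SLP or SQP method. If the penalty parameter keeps growing, it passes to the merit function $f+\mu\|h\|^{1/p}$ and to Taylor models of $h$ of higher degree. The subproblems are then nonconvex and must be solved globally within a tolerance. We assume throughout that the iterates and the second-order matrices are bounded.

For real analytic data and a semialgebraic norm, we prove an alternative that needs no constraint qualification. Either the penalty parameter and the degree become constant and the whole sequence converges to a feasible B-stationary point, or every accumulation point is an infeasible local minimizer of $\|h\|$. The second case is excluded if the linearized constraints are consistent at one accumulation point. The limit is then a Karush-Kuhn-Tucker point under Guignard's condition, the weakest of all constraint qualifications.

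For $f\in C^1$ and $h\in C^p$, a version of fixed degree $p$ has only B-stationary accumulation points, under the same consistency assumption and a local error bound with exponent $1/p$. This exponent cannot be lowered.

**Key Words:** SLP, SQP, Trust-Region, Global Convergence, Degenerate Constraints, B-Stationarity, Guignard Condition, Local Uniform Decrease.

**AMS subject classifications.** 65K05, 90C30, 90C55

## 1. Introduction

We consider the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are at least continuously differentiable. We write $S$ for the feasible set and $v(x)=\|h(x)\|$, where $\|\cdot\|$ is any norm on $\mathbb R^m$. On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm. The trust region is measured in an arbitrary norm, scaled so that $|s|\le|s|_{\rm tr}\le\nu|s|$.

Following Vardi (1985)[22], El Hallabi (1994)[13] computes trial steps from

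$$(RTRQP)\qquad\begin{cases}\text{minimize}&\nabla f(x_k)^Ts+\frac12s^TB_ks\\ \text{subject to}&\alpha_kh(x_k)+\nabla h(x_k)^Ts=0,\quad|s|_{\rm tr}\le\delta.\end{cases}$$

Theorem 5.3 of [13] asserts that every accumulation point is a Karush-Kuhn-Tucker (KKT) point. It assumes $C^1$ data, bounded $\{x_k\}$ and $\{B_k\}$, vanishing subproblem tolerances and consistent linearized constraints, but no constraint qualification.

That statement is too strong. The problem of minimizing $x_1$ subject to $x_1^2=0$ has consistent linearizations everywhere and no KKT point. In Appendix A, the algorithm of [13] even converges to a point from which $f$ decreases along a feasible line.

The appropriate goal without a constraint qualification is *B-stationarity*: no direction tangent to $S$ is a descent direction for $f$. Every local minimizer has this property. It implies the KKT conditions under Guignard's condition, which Gould and Tolle (1971)[16] showed to be the weakest constraint qualification.

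Published convergence theories for general constraints ask for more.

- Robust trust-region methods such as that of Burke (1992)[10] obtain KKT points under conditions of Mangasarian-Fromovitz type.
- Andreani, Martínez, Ramos, and Silva (2016)[3] use cone continuity, which for equality constraints means locally constant rank.
- Andreani, Haeser, Prado, and Secchin (2025)[2] and Kanzow and Krüger (2026)[17] treat augmented Lagrangian methods under the linear error bound $\operatorname{dist}(x,S)\le\kappa v(x)$ or its Polyak-Łojasiewicz form. This bound already fails for $h(x)=x_1x_2$ at the origin.
- Bolte and Pauwels (2016)[9] prove convergence of the whole SQP sequence for tame data, again under a condition of Mangasarian-Fromovitz type.

B-stationarity has been obtained when the algorithm handles the feasible set exactly; see Kirches, Larson, Leyffer, and Manns (2022)[18] and Olikier and Waldspurger (2025)[21]. Birgin and Martínez (2026)[7] add general constraints to complementarity and cardinality constraints, but their B-stationarity theorem does not cover unbounded penalty parameters.

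We obtain B-stationarity using only values and derivatives of $f$ and $h$. The merit function and its model are

$$\Phi_k(x)=f(x)+\mu_kv(x)^{1/p_k},\tag{1.1}$$

$$\Psi_k(s)=f(x_k)+\nabla f(x_k)^Ts+\tfrac12s^TB_ks+\mu_k\|h^{[q_k]}(x_k;s)\|^{1/p_k},\tag{1.2}$$

where $h^{[q]}(x;\cdot)$ is the Taylor polynomial of degree $q$ of $h$ at $x$. The actual and predicted reductions are

$$Ared_k(s)=\Phi_k(x_k)-\Phi_k(x_k+s),\qquad Pred_k(s)=\Psi_k(0)-\Psi_k(s).$$

For $p_k=q_k=1$, (1.2) is the penalty SLP or SQP model of Fletcher (1987)[15].

Suppose that $\{x_k\}$ and $\{B_k\}$ are bounded and that the linearized constraints are consistent at one accumulation point. For $h\in C^p$, Theorem 5.2 replaces the linear error bound by one with exponent $1/p$. Its case $p=1$ corresponds to the results of [2] and [17], so the gain lies in $p\ge2$. For analytic data and a semialgebraic norm, Theorem 5.3 needs no qualification at all and gives convergence of the whole sequence. The price is an approximate global solution of a nonconvex subproblem whenever $p_k\ge2$.

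Several ingredients are borrowed.

- Resetting the radius at each iteration, and the idea of local uniform decrease, come from El Hallabi and Tapia (1993)[14] and [13].
- Exact penalties with fractional powers appear in Warga (1992)[23] and Luo, Pang, Ralph, and Wu (1996)[19].
- High-order models for constrained problems are used by Birgin et al. (2016)[6] and Cartis, Gould, and Toint (2019)[11], with conclusions of approximate KKT type.
- Our length estimate combines the argument of Absil, Mahony, and Andrews (2005)[1] with an auxiliary nearby point, in the spirit of Drusvyatskiy, Ioffe, and Lewis (2021)[12].

What we add is a coupling of the degree with the exponent that makes the model error uniform in $p$, and an update rule that finds adequate values of $p$ and $\mu$.

Section 2 estimates the model error and Section 3 discusses stationarity. Section 4 defines the algorithm and Section 5 proves its convergence. Section 6 contains concluding remarks. Appendix A gives the counterexamples, and Appendix B states the two theorems that our proofs quote.

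## 2. Approximation of the Constraints

The function $v^{1/p}$ need not be Lipschitz continuous, but it has accurate local models. For a compact set $X\subset\mathbb R^n$, put

$$R_q(t)=\max\{\|h(x+s)-h^{[q]}(x;s)\|:\ x\in X,\ |s|\le t\}.$$

**PROPOSITION 2.1.** *Let $h\in C^q$ and $p\ge1$. For $x\in X$ and $|s|\le t$,*

$$\Big|\,v(x+s)^{1/p}-\|h^{[q]}(x;s)\|^{1/p}\Big|\le R_q(t)^{1/p}.\tag{2.1}$$

*Moreover, $R_q(t)=o(t^q)$ as $t\to0$. If $h$ is real analytic, there are $r>0$ and $M\ge1$ such that, for all integers $p\ge1$ and all $t\le r/2$,*

$$R_{2p-1}(t)\le M(t/r)^{2p},\qquad R_{2p-1}(t)^{1/p}\le Mt^2/r^2.\tag{2.2}$$

*Proof.* For $y,z\ge0$ we have $|y^{1/p}-z^{1/p}|\le|y-z|^{1/p}$. Together with the triangle inequality, this gives (2.1). The estimate $R_q(t)=o(t^q)$ follows from Taylor's theorem and the uniform continuity of $D^qh$ near $X$.

If $h$ is analytic, it has a bounded holomorphic extension to a complex neighborhood of $X$. Cauchy's inequalities then give $M_1$ and $r$ such that, for every $x\in X$, the Taylor term of degree $i$ has norm at most $M_1(|s|/r)^i$, and the series converges to $h(x+s)$ for $|s|<r$. Summing over $i\ge2p$ gives the first bound in (2.2) with $M=\max(1,2M_1)$. The second follows from $M^{1/p}\le M$. □

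**DEFINITION 2.1.** *Let $p\ge1$ be real. We say that $EB(p)$ holds at $x_*\in S$ if there is $\kappa>0$ such that*

$$\operatorname{dist}(x,S)\le\kappa\,v(x)^{1/p}\quad\text{for all $x$ near $x_*$.}$$

The condition becomes weaker as $p$ grows. For analytic $h$, it holds at each feasible point for some $p$ (Theorem 8.1).

## 3. Characterization of Stationary Points of Problem (EQCP)

The tangent cone $T_S(x)$ at $x\in S$ consists of all limits of $(y_i-x)/t_i$ with $y_i\in S$ and $t_i\downarrow0$. A point $x$ is *B-stationary* if it is feasible and $\nabla f(x)^Td\ge0$ for all $d\in T_S(x)$. *Guignard's condition* holds at $x$ if the polar cone of $T_S(x)$ equals the range of $\nabla h(x)$.

**PROPOSITION 3.1.** *Let $\Phi=f+\mu v^{1/p}$ with $\mu>0$ and $p\ge1$.*

*i) If $x\in S$ and $\Phi(x+w)\ge\Phi(x)-o(|w|)$, then $x$ is B-stationary.*

*ii) A B-stationary point satisfying Guignard's condition is a KKT point, and $EB(1)$ implies Guignard's condition.*

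*iii) If $v(x)>0$ and $v(x+w)\ge v(x)-o(|w|)$, then the system $h(x)+\nabla h(x)^Ts=0$ is inconsistent.*

*Proof.* i) Since $\Phi=f$ on $S$, we have $f(y_i)-f(x)\ge-o(|y_i-x|)$ along any sequence defining a tangent vector. Divide by $t_i$ and pass to the limit.

ii) B-stationarity places $-\nabla f(x)$ in the polar of $T_S(x)$, which gives the first claim. The cone $T_S(x)$ always lies in the null space of $\nabla h(x)^T$. If $d$ is in that null space, then $v(x+td)=o(t)$, and $EB(1)$ gives $d\in T_S(x)$. Taking polars gives the second claim.

iii) A solution $s$ would give $v(x+ts)=(1-t)v(x)+o(t)$, contrary to the hypothesis. □

## 4. Variable-Order Trust-Region Algorithm

The local model subproblem is

$$(TRMP)\qquad\text{minimize }\Psi_k(s)\quad\text{subject to }|s|_{\rm tr}\le\delta.$$

Let $P_k(\delta)=\max\{Pred_k(s):|s|_{\rm tr}\le\delta\}$, and fix $0<\theta\le1$ and $\beta>0$.

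**DEFINITION 4.1.** *A step $s$ is admissible for the radius $\delta$ if*

$$|s|_{\rm tr}\le\delta\quad\text{and}\quad Pred_k(s)\ge\max\{0,\ \theta P_k(\delta)-\beta\delta^2\}.\tag{4.1}$$

Every minimizer of (TRMP) is admissible, so admissible steps exist.

The algorithm keeps a counter $j_k$ of penalty increases and sets

$$\mu_k=2^{j_k}\mu_0,\qquad p_k=\pi(j_k).\tag{4.2}$$

It has two versions.

- In the **fixed version**, $\pi(j)=p$ for a given integer $p\ge1$, and $q_k=p$.
- In the **adaptive version**, $\pi$ is any nondecreasing unbounded sequence of integers with $1\le\pi(j)\le j+1$, and $q_k=2p_k-1$.

**Definition of the algorithm.** Choose $x_0\in\mathbb R^n$ and constants

$$0<c_1<1,\qquad0<c_2\le c_3<1,\qquad0<\Delta_{\min}\le\Delta_{\max},\qquad\mu_0\ge1.$$

Put $j_0=0$ and $\epsilon_k=(k+1)^{-2}$. Iteration $k$ is as follows.

**STEP 1.** Determine $\mu_k,p_k,q_k$ and set $u_k=v(x_k)^{1/p_k}$. Choose $B_k$ and $\delta\in[\Delta_{\min},\Delta_{\max}]$.

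**STEP 2.** Compute a step $s$ that is admissible for $\delta$.

**STEP 3.** If
$$Ared_k(s)\ge c_1\big(Pred_k(s)+\beta\delta^2\big),\tag{4.3}$$
set $s_k=s$ and go to STEP 5.

**STEP 4.** Replace $\delta$ by a number in $[c_2\delta,c_3\delta]$. If the new radius is at least $\epsilon_k$, go to STEP 2. Otherwise set $s_k=0$.

**STEP 5.** Set $x_{k+1}=x_k+s_k$ and $a_k=Ared_k(s_k)$. If
$$u_k>a_k+\epsilon_k,\tag{4.4}$$
set $j_{k+1}=j_k+1$. Otherwise set $j_{k+1}=j_k$.

**REMARK 4.1.** Suppose $p_k=1$ and the spectral norm of $B_k$ is at most $\beta$. Dropping the quadratic term changes $Pred_k$ by at most $\beta\delta^2/2$ on the trust region. Hence either a minimizer of the remaining convex problem or the zero step is admissible. With polyhedral norms, that convex problem is a linear program. Since $\pi$ may equal $1$ on an arbitrarily long initial segment, the adaptive version remains an SLP or SQP method until $\mu_k$ exceeds a level chosen by the user.

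**PROPOSITION 4.1.** *Iteration $k$ uses $O(\log(k+2))$ trial steps, with a constant depending only on $\Delta_{\max}$ and $c_3$. Moreover,*

$$a_k\ge c_1\beta|s_k|^2.\tag{4.5}$$

*Proof.* Each rejection multiplies the radius by at most $c_3$, and the loop ends once the radius is below $\epsilon_k$. For an accepted step, (4.5) follows from (4.1) and (4.3). For $s_k=0$ both sides vanish. □

## 5. Global Convergence

The following hypotheses are in force throughout this section.

**H.1)** In the fixed version, $f\in C^1$ and $h\in C^p$. In the adaptive version, $f$ and $h$ are real analytic.

**H.2)** The iterates lie in a compact set $X$.

**H.3)** The matrices $B_k$ are uniformly bounded.

We compare the best true reduction within a radius $t$ with the model error at that radius:

$$D_k(t)=\max_{|w|_{\rm tr}\le t}Ared_k(w),\qquad E_k(t)=\beta t^2+\max_{|s|_{\rm tr}\le t}|Ared_k(s)-Pred_k(s)|.$$

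The functions $D_k$, $E_k$ and $P_k$ are nondecreasing.

**LEMMA 5.1.** *There are $t_0>0$ and a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that*

$$E_k(t)\le\mu_k\,\omega(t)\,t\qquad\text{for all $k$ and }0<t\le t_0.\tag{5.1}$$

*In the adaptive version we may take $\omega(t)=Lt$ for a constant $L$, and $t_0=r/2$.*

*Proof.* For $|s|_{\rm tr}\le t$,

$$\begin{aligned}|Ared_k(s)-Pred_k(s)|\le{}&|f(x_k+s)-f(x_k)-\nabla f(x_k)^Ts|+\tfrac12|s^TB_ks|\\&+\mu_k\Big|v(x_k+s)^{1/p_k}-\|h^{[q_k]}(x_k;s)\|^{1/p_k}\Big|.\end{aligned}\tag{5.2}$$

In the fixed version, the first two terms are $o(t)$ uniformly in $k$. By Proposition 2.1, so is the factor multiplying $\mu_k$. In the adaptive version, the same three quantities are $O(t^2)$ uniformly in $k$, the last one by (2.2). Since $\mu_k\ge1$, the result follows. □

From now on $\bar t=\min(\Delta_{\min},c_2t_0)$. The next theorem says that an iteration achieves a fixed fraction of every true reduction that is large compared with the model error.

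**THEOREM 5.1 (Local Uniform Decrease).** *Let $\Gamma=2/(\theta c_1(1-c_1))$ and $0<t\le\Delta_{\min}$. If $t\ge\epsilon_k$ or $s_k\ne0$, then*

$$D_k(t)\le\Gamma\max\{E_k(t/c_2),\ a_k\}.\tag{5.3}$$

*Proof.* Write $D=D_k(t)$. We may assume $D>\Gamma E_k(t/c_2)$. Since $\Gamma\ge2$, we have $P_k(t)\ge D-E_k(t)\ge D/2$. By (4.1), every admissible step $s$ for a radius $\delta\ge t$ satisfies

$$Pred_k(s)+\beta\delta^2\ge\theta P_k(\delta)\ge\theta D/2.\tag{5.4}$$

If also $\delta\le t/c_2$, then

$$E_k(\delta)\le D/\Gamma\le(1-c_1)\theta D/2\le(1-c_1)\big(Pred_k(s)+\beta\delta^2\big).$$

Because $Ared_k(s)\ge Pred_k(s)+\beta\delta^2-E_k(\delta)$, such a step passes the test (4.3).

Thus a radius $\delta\ge t$ can be rejected only if $\delta>t/c_2$, and its replacement then exceeds $t$. The first radius is at least $t$, so all radii produced in iteration $k$ are at least $t$.

If $t\ge\epsilon_k$, STEP 4 therefore never sets $s_k=0$. So under either hypothesis, $s_k$ was accepted at a radius at least $t$. Now (4.3) and (5.4) give $a_k\ge c_1\theta D/2\ge D/\Gamma$. □

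We first examine runs in which the penalty parameter is unbounded.

**PROPOSITION 5.1.** *Suppose that $j_k\to\infty$.*

*i) The sequence $v(x_k)$ converges to a limit $v_\infty$.*

*ii) If $v_\infty>0$, every accumulation point $x_*$ satisfies $v(x_*+w)\ge v(x_*)-o(|w|^p)$ in the fixed version, and is a local minimizer of $v$ in the adaptive version.*

*iii) If $v_\infty=0$, then the version is the fixed one, and $EB(p)$ fails at some feasible accumulation point.*

*Proof.* i) Let $F=\max_Xf-\min_Xf$ and $V=\max(1,\max_Xv)$. Suppose that iterations $k,\dots,l-1$ have the same counter. They use the same merit function and none of them increases it, so

$$v(x_l)^{1/p_k}\le v(x_k)^{1/p_k}+F/\mu_k.$$

The derivative of $z\mapsto z^{p_k}$ is at most $p_kV$ on $[0,V^{1/p_k}]$. Hence $v(x_l)\le v(x_k)+FVp_k/\mu_k$. Adding these estimates over successive values of the counter gives, for all $l>k$,

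$$v(x_l)\le v(x_k)+FV\sum_{j\ge j_k}\pi(j)2^{-j}.$$

The series converges and $j_k\to\infty$. Therefore $\limsup v(x_k)\le\liminf v(x_k)$.

ii) Let $I=[v_\infty/2,2v_\infty]$. There are constants $A_1,A_2>0$ such that, for every $p\ge1$, the derivative of $z^{1/p}$ lies between $A_1/p$ and $A_2/p$ on $I$.

By Proposition 2.1 and the uniform continuity of $v$ near $X$, there is $t_1\in(0,\bar t\,]$ with the following property. For all large $k$ and all $|s|_{\rm tr}\le t_1/c_2$, both $v(x_k+s)$ and $\|h^{[q_k]}(x_k;s)\|$ lie in $I$.

Let $x_k\to x_*$ along a subsequence. Take any $w$ with $t=|w|_{\rm tr}\le t_1$ and $v(x_*+w)<v(x_*)$. Since $p_k/\mu_k\to0$, we have along this subsequence

$$\begin{aligned}(p_k/\mu_k)\,D_k(t)&\ge A_1\big(v(x_*)-v(x_*+w)\big)+o(1),\\(p_k/\mu_k)\,E_k(t/c_2)&\le A_2R_{q_k}(t/c_2)+o(1),\\(p_k/\mu_k)\,a_k&\le A_2|v(x_k)-v(x_{k+1})|+o(1)=o(1).\end{aligned}$$

The second line uses (5.2), and the third uses part i). Since $t\ge\epsilon_k$ for large $k$, Theorem 5.1 gives

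$$v(x_*)-v(x_*+w)\le\frac{\Gamma A_2}{A_1}\limsup_{k\to\infty}R_{q_k}(t/c_2).$$

In the fixed version the right side is $o(t^p)$. In the adaptive version it is zero, because $R_{q_k}(t/c_2)\le M4^{-p_k}$ by (2.2) and $p_k\to\infty$. In that version no such $w$ exists, so $x_*$ is a local minimizer of $v$.

iii) Choose a subsequence of iterations satisfying (4.4) along which $x_k\to x_*$. Then $x_*\in S$. Suppose that the version is adaptive, or that it is fixed and $EB(p)$ holds at $x_*$.

Put $d_k=\operatorname{dist}(x_k,S)$. In both cases there is $\kappa$ with $d_k\le\kappa u_k$ for all large $k$ in the subsequence. In the adaptive version this follows from Theorem 8.1, since $p_k\to\infty$ and eventually $v(x_k)\le1$.

Let $t_k=\max(\nu d_k,\epsilon_k)$. By (4.4), $a_k<u_k$ and $\epsilon_k<u_k$. Hence

$$t_k\to0\qquad\text{and}\qquad t_k\le\kappa'u_k,\quad\text{where }\kappa'=\max(\nu\kappa,1).$$

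Let $G$ be a Lipschitz constant of $f$ near $x_*$. The step to a nearest feasible point shows that $D_k(t_k)\ge\mu_ku_k-G\kappa u_k$. Insert this bound and (5.1) into (5.3), and divide by $\mu_ku_k>0$:

$$1-\frac{G\kappa}{\mu_k}\le\Gamma\max\Big\{\frac{\kappa'}{c_2}\,\omega(t_k/c_2),\ \frac1{\mu_k}\Big\}.$$

The left side tends to one and the right side to zero, a contradiction. □

When the penalty parameter is bounded, no error bound is needed.

**PROPOSITION 5.2.** *Suppose that $j_k$ is eventually constant, and let $\Phi=f+\mu v^{1/p}$ be the final merit function. Then $\sum a_k<\infty$ and $\sum u_k<\infty$. Every accumulation point $x_*$ is B-stationary and satisfies*

$$\Phi(x_*+w)\ge\Phi(x_*)-o(|w|).\tag{5.5}$$

*Proof.* For large $k$ we have $a_k=\Phi(x_k)-\Phi(x_{k+1})\ge0$, and $\Phi$ is bounded on $X$. Thus $\sum a_k<\infty$. Since (4.4) eventually fails, $u_k\le a_k+\epsilon_k$ for large $k$. Hence $\sum u_k<\infty$, and $x_*$ is feasible.

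Fix $w$ with $0<t=|w|_{\rm tr}\le\bar t$. For large $k$, Theorem 5.1 and Lemma 5.1 give

$$\Phi(x_k)-\Phi(x_k+w)\le\Gamma\max\{\mu\,\omega(t/c_2)\,t/c_2,\ a_k\}.$$

Passing to the limit along a subsequence converging to $x_*$ gives (5.5). Proposition 3.1 i) completes the proof. □

We can now state the result for data of finite smoothness.

**THEOREM 5.2.** *Consider the fixed version under H.1–H.3. Assume that $EB(p)$ holds at every feasible accumulation point. Then exactly one of the following occurs.*

*a) The penalty parameter is eventually constant, $\sum_kv(x_k)^{1/p}<\infty$, and every accumulation point is B-stationary. Each accumulation point satisfying Guignard's condition is a KKT point; if $p=1$, all of them are.*

*b) The sequence $v(x_k)$ has a positive limit, and the linearized constraints are inconsistent at every accumulation point.*

*In particular, a) holds if the linearized constraints are consistent at one accumulation point.*

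*Proof.* If $j_k$ is eventually constant, Propositions 5.2 and 3.1 ii) give a). Otherwise $v_\infty>0$ by Proposition 5.1 iii), and Propositions 5.1 ii) and 3.1 iii) give b). □

Our main result has no hypothesis on the regularity of the constraints.

**THEOREM 5.3.** *Let $\{x_k\}$ be generated by the adaptive version. Assume that*

1. *$f$ and $h$ are real analytic,*
2. *$\{x_k\}$ and $\{B_k\}$ are bounded, and*
3. *the norm on $\mathbb R^m$ is semialgebraic, for example polyhedral or Euclidean.*

*Then exactly one of the following occurs.*

*a) The parameters $\mu_k,p_k,q_k$ are eventually constant, $\sum_k|x_{k+1}-x_k|<\infty$, and $x_k$ converges to a B-stationary point. This limit is a KKT point if it satisfies Guignard's condition. Moreover, there are $\Lambda>0$ and a summable sequence $\{\eta_k\}$ such that, for all large $k$ and all $y\in S$ with $|y-x_k|_{\rm tr}\le\bar t$,*

$$v(x_k)\le\eta_k\qquad\text{and}\qquad f(y)\ge f(x_k)-\Lambda|y-x_k|^2-\eta_k.\tag{5.6}$$

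*b) The sequence $v(x_k)$ has a positive limit, and every accumulation point is a local minimizer of $v$.*

*In particular, a) holds if the linearized constraints are consistent at one accumulation point.*

*Proof.* If $j_k\to\infty$, Proposition 5.1 gives b). By Proposition 3.1 iii), case b) is incompatible with consistency at any accumulation point. It remains to prove a) when $j_k$ is eventually constant. Let $\Phi=f+\mu v^{1/p}$ be the final merit function, and consider only large $k$.

*First we prove (5.6).* Put $\Lambda=\Gamma\mu L\nu^2/c_2^2$. For any $y$ with $|y-x_k|_{\rm tr}\le\bar t$, apply Theorem 5.1 and Lemma 5.1 with $t=\max(|y-x_k|_{\rm tr},\epsilon_k)$. This gives

$$\Phi(x_k)-\Phi(y)\le\Lambda|y-x_k|^2+\Lambda\epsilon_k^2+\Gamma a_k.$$

We have $f(x_k)\le\Phi(x_k)$, $\Phi=f$ on $S$, and $v(x_k)\le u_k\le a_k+\epsilon_k$. Hence (5.6) holds with the summable sequence $\eta_k=\Gamma a_k+(1+\Lambda)\epsilon_k$.

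If $s_k\ne0$, we may take $t=|y-x_k|_{\rm tr}$ instead, the case $y=x_k$ being trivial. Then

$$\Phi(x_k)-\Phi(y)\le\Lambda|y-x_k|^2+\Gamma a_k.\tag{5.7}$$

*Next we obtain a gradient inequality near the accumulation points.* Let $\Omega$ be the compact set of accumulation points. The values $\Phi(x_k)$ decrease to a limit $\Phi_*$, and $\Phi=\Phi_*$ on $\Omega$.

The function $\Phi$ is continuous and subanalytic, since it is a continuous semialgebraic function of the analytic map $(f,h)$. By (5.5), zero is a Fréchet subgradient of $\Phi$ at every point of $\Omega$. Apply Theorem 8.2 at each such point and take a finite subcover. We obtain a neighborhood $U$ of $\Omega$ on which $|\Phi-\Phi_*|\le1$, an exponent $\sigma\in[\frac12,1)$ and a constant $C_1$ such that

$$|\Phi(y)-\Phi_*|^\sigma\le C_1|\xi|\tag{5.8}$$

for every $y\in U$ and every Fréchet subgradient $\xi$ of $\Phi$ at $y$.

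*Finally we bound the length.* Let $k$ be large with $s_k\ne0$, and let $y_k$ minimize $\Phi(y)+2\Lambda|y-x_k|^2$ over $|y-x_k|_{\rm tr}\le\bar t$. Comparison with $y=x_k$ gives $2\Lambda|y_k-x_k|^2\le\Phi(x_k)-\Phi(y_k)$. Together with (5.7), this yields

$$\Lambda|y_k-x_k|^2\le\Gamma a_k,\qquad\Phi(x_k)-\Phi(y_k)\le2\Gamma a_k.\tag{5.9}$$

Since $a_k\to0$ and $\operatorname{dist}(x_k,\Omega)\to0$, the point $y_k$ lies in $U$ and in the interior of the ball. Therefore $4\Lambda(x_k-y_k)$ is a Fréchet subgradient of $\Phi$ at $y_k$.

Put $g_k=\Phi(x_k)-\Phi_*$, so that $g_k\ge g_k-g_{k+1}=a_k>0$. By (5.8) and (5.9),

$$g_k\le2\Gamma a_k+\big(4C_1\Lambda|y_k-x_k|\big)^{1/\sigma}\le C_2\,a_k^{1/(2\sigma)},$$

where we used $a_k\le1$ and $2\sigma\ge1$. Thus $\sqrt{a_k}\ge(g_k/C_2)^\sigma$. By (4.5) and the concavity of $z^{1-\sigma}$,

$$|s_k|\le\frac{a_k}{\sqrt{c_1\beta}\,\sqrt{a_k}}\le C_3\,\frac{g_k-g_{k+1}}{g_k^\sigma}\le\frac{C_3}{1-\sigma}\big(g_k^{1-\sigma}-g_{k+1}^{1-\sigma}\big).$$

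The inequality between the outer terms also holds when $s_k=0$. Summing it gives $\sum|s_k|<\infty$, so $x_k$ converges. Propositions 5.2 and 3.1 ii) give the stated properties of the limit. □

## 6. Concluding Remarks

For analytic data, Theorem 5.3 reaches the aim of [13]: consistency of the linearized constraints, at a single accumulation point, replaces regularity. Its conclusion remains meaningful when no Lagrange multiplier exists.

Estimate (5.6) is a quantitative form of that conclusion. In the absence of constraints it gives the familiar bound $\sum|\nabla f(x_k)|^2<\infty$. The errors $\eta_k$ remain summable however degenerate the constraints are.

**The cost of the subproblem.** The bound on trial steps in Proposition 4.1 does not depend on the dimension, and solving (TRMP) needs no further evaluations of $f$ or $h$. We claim no polynomial bound on the arithmetic cost when $p_k\ge2$.

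Some difficulty is inherent in the goal. For integers $\ell_1,\dots,\ell_N$, consider minimizing $z_0$ subject to

$$z_i^2=z_0^2\quad(i=1,\dots,N),\qquad z_0\sum_{i=1}^N\ell_iz_i=0.$$

The origin fails to be B-stationary exactly when some signed sum of the $\ell_i$ vanishes. Recognizing B-stationarity is therefore co-NP-hard even for quadratic constraints.

One case is more tractable. Take $p=q=2$, a Euclidean trust region and the $\ell_\infty$-norm on $\mathbb R^m$. Then (TRMP) is a one-dimensional search, over a bound on $\|h^{[2]}\|$, of quadratic problems with $2m+1$ quadratic constraints. For fixed $m$, Bienstock (2016)[4] solves each such problem to prescribed accuracy in polynomial time.

**Other constraints.** For the fixed version, the proofs of Propositions 5.1 and 5.2 use only that $z\mapsto\|z\|$ is nonnegative and 1-Lipschitz. They therefore apply to constraints $h(x)\in C$, for any nonempty closed set $C$, with $\operatorname{dist}(z,C)$ in place of $\|z\|$. This covers inequality and complementarity constraints.

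## 7. Appendix A

**EXAMPLE 7.1 (Theorem 5.3 of [13] fails).** On $\mathbb R^2$, let

$$f(x)=x_1+x_2+\tfrac12|x|^2,\qquad h(x)=x_1x_2.$$

The linearized constraint is consistent everywhere. Run the algorithm of [13] from $(1,1)$ with a positive initial radius, the Euclidean norm, $B_k=I$, exact subproblem solutions and acceptance constant at most $3/4$.

At an iterate $(t,t)$ with $0<t\le1$, the only singular value of $\nabla h$ is $\sqrt2\,t$. Taking it as the lower bound $\omega_k$ of [13] gives $\alpha=\min(1,\sqrt2\,\tau\delta/t)$, where $\tau\in(0,1)$ is a constant of that algorithm.

The solution of (RTRQP) is $s=-\frac{\alpha t}2(1,1)$, which has length at most $\tau\delta$. It lowers both $f$ and its model by $\varphi=\alpha t(1+t)-\alpha^2t^2/4>0$. The predicted and actual reductions of $f+\mu|h|$ are

$$\varphi+\mu\alpha t^2\qquad\text{and}\qquad\varphi+\mu\alpha t^2(1-\alpha/4).$$

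Their ratio is at least $3/4$, so every first trial step is accepted. The radii, and hence the values of $\alpha$, stay bounded away from zero. Each iteration multiplies $t$ by $1-\alpha/2$, so the iterates converge to the origin.

Guignard's condition holds at the origin, but the origin is neither a KKT point nor B-stationary. The step of [13] that fails is Lemma 5.1, which asserts that $\omega_k$ is bounded away from zero.

**EXAMPLE 7.2 (The exponent in Theorem 5.2 is sharp).** Let $b>p$ be real. On $\mathbb R^4$, let

$$f(x)=x_1+\tfrac12|x|^2,\qquad h(x)=|x|^b-|\sqrt2\,x_4|^b.$$

Then $h\in C^p$, and $S$ is the cone $x_4^2=x_1^2+x_2^2+x_3^2$. By Euler's identity, $s=-x/b$ solves the linearized constraint at every $x$.

For $|x|=1$ we have $\operatorname{dist}(x,S)\le|1-2x_4^2|/\sqrt2\le2|h(x)|$. Homogeneity and $\operatorname{dist}(x,S)\le|x|$ then give $\operatorname{dist}(x,S)^b\le2|h(x)|$ for all $x$. Thus $EB(b)$ holds on $S$.

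Run the fixed version with the Euclidean norm and $B_k=0$, starting in the hyperplane $H$ where the fourth coordinate vanishes. On $H$, the derivatives of $h$ up to order $p$ agree with those of $|x|^b$. So if the current iterate is in $H$, then $\Psi_k$ is invariant under all orthogonal maps fixing $e_1$ and that iterate. Such a map carries any given step into $H$. We may therefore choose exact solutions of (TRMP) in $H$, and the iterates remain in $H$.

Since $f\ge-\frac12$, the quantity $u_k+(f(x_k)+\frac12)/\mu_k$ is nonincreasing and bounds $u_k=|x_k|^{b/p}$. Hence the iterates are bounded. Propositions 5.1 i)–ii), 3.1 iii) and 5.2 now give $v(x_k)\to0$, so the iterates converge to the origin.

The origin is not B-stationary, because $(-1,0,0,1)$ is a feasible descent direction. If $b$ is an even integer, the data are polynomials. So no single $p$ makes the fixed version work on all analytic problems.

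The obstruction is not peculiar to our algorithm, as a resisting-oracle argument in the manner of Nemirovski and Yudin (1983)[20] shows.

**PROPOSITION 7.1.** *Let $n\ge2$, let $p\ge1$ be an integer, and let $b>p$. Apply to $f(x)=x_1+\frac12|x|^2$ and $h(x)=|x|^b$ a deterministic method that accesses $h$ only through its derivatives of orders $0,\dots,p$ at chosen points. Suppose that the directions of the nonzero evaluation points are not dense in the hemisphere $\{|d|=1,\ d_1<0\}$.*

*Then the method produces the same iterates for some $\tilde h\in C^p$ that has consistent linearizations everywhere, satisfies $EB(b)$ on its zero set, and makes the origin feasible but not B-stationary.*

*Proof.* Choose a unit vector $d$ with $d_1<0$ and an open neighborhood $W$ of $d$ in the sphere that contains no evaluation direction. Let $\psi$ be a $C^p$ function on the sphere that equals $|e-d|^b$ for $e$ near $d$, is positive except at $d$, and equals $1$ outside a compact subset of $W$. Put $\tilde h(x)=|x|^b\psi(x/|x|)$ and $\tilde h(0)=0$.

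Since $\tilde h$ is positively homogeneous of degree $b>p$, it is $C^p$, and its derivatives up to order $p$ vanish at the origin. It agrees with $h$ near every nonzero evaluation point. The two runs therefore coincide.

Euler's identity gives consistency. The zero set of $\tilde h$ is the ray through $d$. By compactness, $\psi(e)\ge c|e-d|^b$ for some $c>0$, so $\tilde h(x)\ge c\big|x-|x|d\big|^b$, which gives $EB(b)$. Finally, $\nabla f(0)^Td<0$. □

The origin is the only feasible point for $h$. Hence, for $C^p$ data and an exponent below $1/p$, a deterministic method can guarantee B-stationarity only by sampling a dense set of directions in this hemisphere.

## 8. Appendix B

The first result is Łojasiewicz's inequality; see Bierstone and Milman (1988)[5, Section 6].

**THEOREM 8.1.** *If $h$ is real analytic and $x_*\in S$, there are $\kappa>0$ and $\bar p\ge1$ such that $\operatorname{dist}(x,S)\le\kappa\|h(x)\|^{1/\bar p}$ for all $x$ near $x_*$.*

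A vector $\xi$ is a *Fréchet subgradient* of $\Phi$ at $y$ if $\Phi(y+w)\ge\Phi(y)+\xi^Tw-o(|w|)$. The second result is a special case of Bolte, Daniilidis, and Lewis (2007)[8, Theorem 3.1].

**THEOREM 8.2.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be continuous and subanalytic, and let zero be a Fréchet subgradient at $x_*$. Then there are $\sigma\in(0,1)$ and $C>0$ such that $|\Phi(y)-\Phi(x_*)|^\sigma\le C|\xi|$ for all $y$ near $x_*$ and all Fréchet subgradients $\xi$ at $y$.*
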